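\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,cite}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}

\title{Near-Optimal Gaussian Rounding for Tensor Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kronecker-structured sampler for an order-$R$ tensor can be designed by minimizing its frame potential (FP) under a budget shared by all modes. Continuous greedy secures nearly a fraction $1-1/e$ of the best possible FP reduction. Vertex-cover algorithms can raise this fraction to about $0.929$, which is the limit for general nonnegative pair weights. We go past that limit by using the positive semidefiniteness of the FP weights. Mode-wise Gaussian rounding (MGR), followed by exact budget allocation, attains in polynomial time every factor below an explicit constant $\alpha_\star=0.9438\ldots$, for all $R$ and all factor matrices. We also prove that the factor $0.94394$ is Unique-Games-hard, even for unit-norm rows, so the approximation threshold is located to about $10^{-4}$. For arbitrary nonnegative positive semidefinite weights the threshold is exactly $\alpha_\star$. In the original scale, the FP of the same output is at most $2^R$ times the minimum, and every constant improvement of $2^R$ is Unique-Games-hard.
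\end{abstract}

\section{Introduction}
Linear inverse problems often allow only a few measurements, and their placement determines how well the signal can be recovered. When the signal is a tensor with a known multilinear model, one can select rows of each factor matrix and observe the Cartesian product of the selected indices \cite{ortiz}. A common design criterion is the frame potential (FP) of the resulting sensing matrix \cite{benedetto,ranieri,ortiz}. The designer must divide a total row budget among the modes and choose the rows within each mode. Guarantees are usually stated for the FP \emph{reduction}, the decrease relative to the design that keeps every row.

Li, Xu, and Xie \cite{srcg} recently introduced spectral-residual continuous greedy (SR-CG) for this problem. Their main theorem guarantees a fraction $1-e^{-(1-\eta)\tau_0}$ of the optimal reduction, where $\tau_0\le1$ and $\eta\ge0$ are accuracy parameters. This fraction is at most $1-1/e\approx0.632$. The corresponding bound on the FP itself contains a constant multiple of the FP of the full design, so it gives no constant ratio to the minimum. A better baseline follows from the observation that the reduction within one mode is a weighted Max $k$-Vertex Cover objective. That problem can be approximated to about $0.929$ \cite{rt,manurangsi}, and a better factor is Unique-Games-hard (UG-hard) \cite{as}.

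We show that FP sampling admits a strictly better factor. The matrix of squared inner products is positive semidefinite as well as nonnegative. As a result, a rounding scheme need not be accurate on every pair of rows: its loss on negatively correlated pairs can be charged to positively correlated pairs and to the diagonal. We find the optimal charge and use it to analyze an algorithm that we call mode-wise Gaussian rounding (MGR).

The contributions are as follows.
\begin{enumerate}[leftmargin=1.8em]
\item We prove a sharp compensated inequality for Gaussian threshold rounding (Lemma~\ref{lem:pair}). Its three-parameter worst case is reduced analytically to a one-parameter maximum, which defines $\alpha_\star=0.9438\ldots$.
\item We show that MGR achieves any fraction below $\alpha_\star$ of the optimal FP reduction, and that its FP is at most $2^R$ times the minimum (Theorem~\ref{thm:main}).
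\item We realize hard covering instances by explicit rational unit vectors. This proves that the reduction factor $0.94394$ and the FP factor $2^R-\eps$ are UG-hard (Theorem~\ref{thm:hard}(a),(b)).
\item We show that $\alpha_\star$ is the exact threshold for general nonnegative positive semidefinite weights (Theorem~\ref{thm:hard}(c)).
\end{enumerate}

\subsection{Related work}
Ranieri et al.\ \cite{ranieri} used submodularity of the FP reduction to obtain the factor $1-1/e$ for one mode. Ortiz-Jim\'enez et al.\ \cite{ortiz} formulated the tensor problem and obtained the greedy factor $1/2$. Li et al.\ \cite{ffw} gave a fast ranking method with instance-dependent guarantees under a sign condition on the rows. SR-CG \cite{srcg} specializes the continuous greedy method of Calinescu et al.\ \cite{ccpv} and aims mainly at saving gradient evaluations. Our concern is the best factor attainable in polynomial time.

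For Max $k$-Vertex Cover, Ageev and Sviridenko \cite{ageev} obtained $3/4$ by pipage rounding. Raghavendra and Tan \cite{rt} combined conditioning of moment relaxations (see also \cite{brs}) with Gaussian threshold rounding. Manurangsi \cite{manurangsi} extended their guarantee to all $k$ by restricting attention to vertices of large degree. The randomized part of MGR consists of these known steps, and Lemmas~\ref{lem:kernel} and~\ref{lem:cond} are included only for completeness. The improvement comes from the analysis in Section~\ref{sec:pair}. Using semidefiniteness of the weights to avoid a term-by-term rounding analysis goes back to Nesterov's $2/\pi$ theorem \cite{nesterov}. Our bound in the FP scale adapts Skutella's convex quadratic relaxation for scheduling \cite{skutella}. A related factor two is known to be tight for congestion games with linear latencies \cite{pg}.

The hardness proof starts from the long-code reduction of Khot et al.\ \cite{kkmo}, in the form used for covering problems in \cite{aks,as}. Its soundness rests on the invariance principle \cite{moo,dmr}. We add a spectral shift and a realization of the weights as squared inner products. The realization uses quadratic characters in the manner of classical constructions of mutually unbiased bases \cite{ccks}. The hardness constant near $0.944$ in \cite{aks,manurangsi} concerns general graphs and is defined by a different optimization from $\alpha_\star$. A recent preprint \cite{ugt} gives a proof of the Unique Games Conjecture \cite{khot}. With that result, each UG-hardness statement below is an NP-hardness statement.

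\section{Problem formulation}
This section fixes the sampling problem, its single-mode subproblem, and the Gaussian quantities that define our constants. The sampling notation follows \cite{srcg}.

\subsection{Frame-potential tensor sampling}
The input consists of rational factor matrices $\mathbf U_r\in\mathbb Q^{N_r\times K_r}$ of full column rank, for $r=1,\ldots,R$. Their rows $\boldsymbol u_i^{(r)}$ are indexed by $\cN_r=[N_r]$, and $N_\Sigma=\sum_rN_r$. A design $\cL=(\cL_1,\ldots,\cL_R)$ retains the rows $\cL_r\subseteq\cN_r$ and has sensing matrix $\bigotimes_r\mathbf U_r(\cL_r)$. Its FP is \cite{ortiz}
\[
 F(\cL)=\prod_{r=1}^RF_r(\cL_r),\qquad
 F_r(\cS)=\sum_{i,j\in\cS}W^{(r)}_{ij},\qquad
 W^{(r)}_{ij}=\bigl\langle\boldsymbol u_i^{(r)},\boldsymbol u_j^{(r)}\bigr\rangle^2 .
\]
Given quotas $K_r\le\kappa_r\le N_r$ and a budget $L$ with $\sum_r\kappa_r\le L\le N_\Sigma$, the problem is
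\begin{equation}
 F^*=\min\Bigl\{F(\cL):\ \sum_r|\cL_r|=L,\ \ |\cL_r|\ge\kappa_r\ \text{for all }r\Bigr\}. \label{eq:problem}
\end{equation}
With $Z_r=F_r(\cN_r)>0$, the normalized reduction of a design and its optimal value are
\[
 v(\cL)=1-\frac{F(\cL)}{\prod_rZ_r},\qquad v^*=1-\frac{F^*}{\prod_rZ_r}.
\]
This is the objective of \cite[Theorem 1]{srcg}, written in terms of the retained rows.

\subsection{Modal coverage problem}
A symmetric matrix is \emph{doubly nonnegative} if it is positive semidefinite and has nonnegative entries. Each $\mathbf W^{(r)}$ has this property, being the Gram matrix of the vectors $\boldsymbol u_i^{(r)}\otimes\boldsymbol u_i^{(r)}$. For a doubly nonnegative $N\times N$ matrix $\mathbf W$ and a set $\cC\subseteq[N]$, put
\begin{equation}
 f(\cC)=\sum_{(i,j):\,\{i,j\}\cap\cC\ne\emptyset}W_{ij},\qquad
 \OPT_k=\max_{|\cC|=k}f(\cC). \label{eq:cover}
\end{equation}
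The sum is over ordered pairs, including those with $i=j$. For $\mathbf W=\mathbf W^{(r)}$ we have $f(\cC)=Z_r-F_r(\cN_r\setminus\cC)$, the modal FP eliminated by removing $\cC$.

\subsection{Gaussian notation and the approximation constant}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\varphi_\rho(x,y)$ be the standard bivariate normal density with correlation $\rho$. For $a,b\in[0,1]$, write $\sigma_a=\sqrt{a(1-a)}$, $x=\Phi^{-1}(a)$, and $y=\Phi^{-1}(b)$. Let $\Gamma_\rho(a,b)$ be the probability that a $\rho$-correlated standard normal pair lies in $(-\infty,x]\times(-\infty,y]$. For $a,b\in(0,1)$ we use the classical identities
\begin{equation}
 \Gamma_\rho(a,b)=ab+\int_0^\rho\varphi_z(x,y)\,dz,\qquad
 \partial_a\Gamma_\rho(a,b)=\Phi\Bigl(\frac{y-\rho x}{\sqrt{1-\rho^2}}\Bigr), \label{eq:plackett}
\end{equation}
the second for $|\rho|<1$. We also use Gebelein's maximal-correlation inequality, which follows from the Hermite expansion and Cauchy--Schwarz:
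\begin{equation}
 |\Gamma_\rho(a,b)-ab|\le|\rho|\,\sigma_a\sigma_b. \label{eq:gebelein}
\end{equation}

Two disjoint events of probability $q\in(0,1/2]$ have correlation $-s$, where $s=q/(1-q)$. Define
\begin{equation}
 \gamma(q)=\Gamma_{-s}(q,q),\qquad h(q)=q(2+s)=\frac{q(2-q)}{1-q},\qquad \beta(q)=\frac{\gamma(q)}{h(q)}, \label{eq:beta}
\end{equation}
and set
\[
 \beta_\star=\sup_{0<q\le1/2}\beta(q),\qquad \alpha_\star=1-\beta_\star .
\]
Section~\ref{sec:num} shows that $0.9438<\alpha_\star\le1-\beta(1/3)<0.94394$. Before that section, a crude bound is enough. For $x=\Phi^{-1}(1/3)$ we have $e^{-x^2}<0.84$, so \eqref{eq:plackett} gives $\gamma(1/3)\ge\frac19-\frac1{2\pi}e^{-x^2}\arcsin\frac12>0.04$. Since $h(1/3)=5/6$,
\begin{equation}
 \beta_\star>0.045. \label{eq:crude}
\end{equation}

\section{Mode-wise Gaussian rounding}
MGR prepares one row set for every mode and every admissible cardinality, and then combines these sets optimally. Each set is the best of several randomized candidates and one deterministic candidate. In Sections~\ref{sec:kernel}--\ref{sec:pair} we fix a doubly nonnegative $\mathbf W$, a removal count $1\le k\le N$, and an accuracy $\eps\in(0,1/4]$.

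\subsection{Restriction to high-value rows}\label{sec:kernel}
Let $\cP$ consist of the $n=\min\{N,k+\lceil k/\eps\rceil\}$ indices with the largest values $f(\{i\})$. Then $n\le3k/\eps$, so a cardinality error that is sufficiently small relative to $n$ is also small relative to $k$.

\begin{lemma}[Candidate restriction, after \cite{manurangsi}]\label{lem:kernel}
Some $k$-element set $\cC\subseteq\cP$ has $f(\cC)\ge(1-\eps)\OPT_k$.
\end{lemma}
\begin{proof}
We may assume $n<N$. Let $\cC^*$ be optimal, and put $\cC_1=\cC^*\cap\cP$ and $\cP'=\cP\setminus\cC^*$. Form $\cC$ by adding to $\cC_1$ a uniformly random subset of $\cP'$ of size $|\cC^*\setminus\cP|$. Each element of $\cP'$ is chosen with the same probability $p\le\eps$, and any two are both chosen with probability at most $p^2$.

For a pair $(i,j)$, let $\nu=|\{i,j\}\cap\cP'|$. If the pair meets $\cC_1$, then $\nu\le1$ and the pair is covered with probability $1\ge(1-p)(1+\nu p)$. Otherwise it is covered with probability at least $(1-p)\nu p$. Therefore
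\[
 \E f(\cC)\ge(1-p)\Bigl[f(\cC_1)+p\sum_{i\in\cP'}f(\{i\})\Bigr]
 \ge(1-p)\Bigl[f(\cC_1)+\sum_{i\in\cC^*\setminus\cP}f(\{i\})\Bigr]\ge(1-\eps)f(\cC^*),
\]
by the choice of $\cP$ and subadditivity of $f$.
\end{proof}

\subsection{Conditioned moment relaxation}\label{sec:cond}
Consider polynomials in $X_1,\ldots,X_N$, subject to $X_i^2=X_i$ and to $X_i=0$ for $i\notin\cP$. A \emph{pseudoexpectation} of degree $2d$ is a linear functional $\pE$ on polynomials of degree at most $2d$ such that
\[
 \pE1=1,\qquad \pE[P^2]\ge0\quad(\deg P\le d),\qquad
 \pE\Bigl[\Bigl(\sum_iX_i-k\Bigr)P\Bigr]=0\quad(\deg P<2d).
\]
Write $a_i=\pE X_i$, $p_{ij}=\pE[X_iX_j]$, and $c_{ij}=p_{ij}-a_ia_j$. The \emph{value} of $\pE$ is $\sum_{i,j}W_{ij}(a_i+a_j-p_{ij})$. If $d\ge2$, the indicators of the four outcomes of $(X_i,X_j)$ are admissible squares, so every pair has a true joint distribution. Hence
\begin{equation}
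 \max\{0,a_i+a_j-1\}\le p_{ij}\le\min\{a_i,a_j\},\qquad (c_{ij})\succeq0,\qquad\sum_ia_i=k. \label{eq:local}
\end{equation}

To \emph{condition on $X_j$}, choose $I=X_j$ with probability $a_j$ and $I=1-X_j$ otherwise, and replace $\pE$ by $P\mapsto\pE[PI]/\pE[I]$. The result is a pseudoexpectation of degree $2d-2$, and its average over the choice of $I$ agrees with $\pE$.

Set $t=\lceil6\eps^{-8}\rceil$. We find a maximum-value pseudoexpectation of degree $2t+4$ by semidefinite programming. We then choose $\tau$ uniformly from $\{0,\ldots,t-1\}$ and condition successively on $\tau$ independent uniform indices from $\cP$.

\begin{lemma}[Decorrelation, after \cite{rt,brs}]\label{lem:cond}
The conditioned pseudoexpectation satisfies \eqref{eq:local}. Its expected value is at least $(1-\eps)\OPT_k$, and $\E\sum_{i,j}|c_{ij}|\le(\eps k)^2$.
\end{lemma}
\begin{proof}
The degree remains at least four. Conditioning preserves the value on average, so Lemma~\ref{lem:kernel} gives the value bound. If $c_{jj}>0$, the law of total variance shows that conditioning on $X_j$ lowers $c_{ii}$ on average by $c_{ij}^2/c_{jj}\ge4c_{ij}^2$. If $c_{jj}=0$, then $c_{ij}=0$ and $c_{ii}$ is unchanged. Thus each step lowers $n^{-1}\sum_ic_{ii}\in[0,1/4]$ on average by at least $4n^{-2}\sum_{i,j}c_{ij}^2$. Summing over $t$ steps gives $\E\,n^{-2}\sum_{i,j}c_{ij}^2\le1/(16t)$ at the random time $\tau$. By Cauchy--Schwarz and $n\le3k/\eps$,
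\[
 \E\sum_{i,j}|c_{ij}|\le\frac{n^2}{4\sqrt t}\le(\eps k)^2 .\qedhere
\]
\end{proof}

\subsection{Threshold rounding and the compensated pair inequality}\label{sec:pair}
Put $\rho_{ii}=1$. For $i\ne j$, put $\rho_{ij}=c_{ij}/(\sigma_{a_i}\sigma_{a_j})$ if the denominator is positive, and $\rho_{ij}=0$ otherwise. The matrix $(\rho_{ij})$ is positive semidefinite. Draw a centered Gaussian vector $\boldsymbol\xi$ with this covariance, and let
\begin{equation}
 \cC^0=\{i:\xi_i\le\Phi^{-1}(a_i)\}. \label{eq:round}
\end{equation}
The pair $(i,j)$ is covered with probability $a_i+a_j-\Gamma_{\rho_{ij}}(a_i,a_j)$. By \eqref{eq:gebelein}, this can fall below the relaxed value $a_i+a_j-p_{ij}$ only if $\rho_{ij}<0$. To measure how much negative correlation survives rounding, define
\[
 J_s(a,b)=\frac{ab-\Gamma_{-s}(a,b)}{\sigma_a\sigma_b}.
\]
The next lemma compares unequal marginals with equal ones on the log-odds scale.

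\begin{lemma}[Log-odds symmetrization]\label{lem:sym}
Let $a,b\in(0,1)$ satisfy $a+b\le1$, and write
\[
 \frac a{1-a}=oe^{\delta},\qquad\frac b{1-b}=oe^{-\delta},\qquad 0<o\le1 .
\]
If $0<s\le o$ and $q=s/(1+s)$, then $J_s(a,b)\ge J_s(q,q)-0.045\,\delta^2$.
\end{lemma}
\begin{proof}
\emph{Integral representation.} On $[0,1)$, let $\omega(z)=2/(\pi\sqrt{1-z^2})$ and $\lambda(z)=(1-z)/(1+z)$. Let $\Lambda$ be the random variable $\lambda(z)$ when $z$ has density $\omega$. The substitution $z=\cos2\Theta$ gives $\Lambda=\tan^2\Theta$ with $\Theta$ uniform on $[0,\pi/4]$. Applying \eqref{eq:plackett} with $\rho=1$ and equal marginals yields
\begin{equation}
 \Phi(x)\Phi(-x)=\tfrac14e^{-x^2/2}M(x),\qquad M(x):=\E e^{-x^2\Lambda/2}\in(0,1]. \label{eq:M}
\end{equation}
Now let $x=\Phi^{-1}(a)$ and $y=\Phi^{-1}(b)$. Then $J_s(a,b)=\int_0^sj_z(x,y)\,dz$, where $j_z(x,y)=\varphi_{-z}(x,y)/(\sigma_a\sigma_b)$. With $G_\lambda(x)=\lambda x^2/2+\ln M(x)$, identity \eqref{eq:M} gives
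\begin{equation}
 j_z(x,y)=\omega(z)\exp\Bigl[-\frac{2z}{1-z^2}\Bigl(\frac{x+y}2\Bigr)^2-\frac{G_{\lambda(z)}(x)+G_{\lambda(z)}(y)}2\Bigr]. \label{eq:j}
\end{equation}
On the diagonal this becomes
\[
 j_z(x,x)=\omega(z)\Big/\E\exp\Bigl[x^2\Bigl(\frac1{1-z}-\frac{1+\Lambda}2\Bigr)\Bigr].
\]
The coefficient of $x^2$ is nonnegative. Hence $j_z(x,x)\le\omega(z)$, and $j_z(x,x)$ is nonincreasing in $|x|$.

\emph{Change of variable.} Let $\psi=\ln(\Phi(x)/\Phi(-x))$, an odd increasing function of $x$. By \eqref{eq:M},
\[
 \frac{dx}{d\psi}=\sqrt{\pi/8}\,M(x),
\]
which is even and nonincreasing in $|\psi|$. Assume $\delta\ge0$ by symmetry, and let $x_0$ correspond to $\psi_0=\ln o\le0$. The points $x$ and $y$ correspond to $\psi_0+\delta$ and $\psi_0-\delta$. Since $|\psi_0+\delta|\le|\psi_0-\delta|$, the sum $x+y$ is nondecreasing in $\delta$ for fixed $o$. Also $a+b\le1$ implies $x+y\le0$. Therefore
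\begin{equation}
 x_0\le(x+y)/2\le0. \label{eq:mid}
\end{equation}
Differentiating $G_\lambda$ with respect to $\psi$ gives
\[
 \frac{dG_\lambda}{d\psi}=\sqrt{\frac\pi8}\,\E\bigl[(\lambda-\Lambda)xe^{-x^2\Lambda/2}\bigr],\qquad
 \frac{d^2G_\lambda}{d\psi^2}=\frac\pi8M(x)\,\E\bigl[(\lambda-\Lambda)(1-x^2\Lambda)e^{-x^2\Lambda/2}\bigr].
\]
For $u\ge0$ we have $(1-u)e^{-u/2}\in[-2e^{-3/2},1]\subset[-\frac12,1]$. It follows that
\begin{equation}
 \frac{d^2G_\lambda}{d\psi^2}\le\frac\pi8c(\lambda),\qquad
 c(\lambda):=\E\bigl[(\lambda-\Lambda)_++\tfrac12(\Lambda-\lambda)_+\bigr]. \label{eq:curv}
\end{equation}

\emph{Comparison.} By \eqref{eq:curv}, $\frac12[G_\lambda(x)+G_\lambda(y)]\le G_\lambda(x_0)+\frac\pi{16}c(\lambda)\delta^2$. Inserting this and \eqref{eq:mid} into \eqref{eq:j}, we obtain
\begin{equation}
 j_z(x,y)\ge j_z(x_0,x_0)\,e^{-\frac\pi{16}c(\lambda(z))\delta^2}
 \ge j_z(x_0,x_0)-\frac\pi{16}\,\omega(z)\,c(\lambda(z))\,\delta^2. \label{eq:jcomp}
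\end{equation}
Since $s\le o$, we have $\Phi^{-1}(q)\le x_0\le0$, and so $\int_0^sj_z(x_0,x_0)\,dz\ge J_s(q,q)$. For an independent copy $\Lambda'$ of $\Lambda$,
\[
 \int_0^1\omega(z)c(\lambda(z))\,dz=\frac32\,\E(\Lambda-\Lambda')_+
 =\frac32\cdot\frac4\pi\int_0^{\pi/4}\Bigl(\frac{8\theta}\pi-1\Bigr)\tan^2\theta\,d\theta
 =\frac6\pi\Bigl(1-\frac{4\ln2}\pi\Bigr).
\]
Integrating \eqref{eq:jcomp} over $[0,s]$ proves the lemma, because $\frac38(1-\frac{4\ln2}\pi)<0.045$.
\end{proof}

\begin{lemma}[Compensated pair inequality]\label{lem:pair}
Let $a,b\in[0,1]$ and $\rho\in[-1,1]$, with $\rho\ge0$ if $\sigma_a\sigma_b=0$. Suppose that $p=ab+\rho\sigma_a\sigma_b$ satisfies $\max\{0,a+b-1\}\le p\le\min\{a,b\}$. Then
\begin{equation}
 \Gamma_\rho(a,b)-p\le\beta_\star\bigl(a+b-p-\rho\sqrt{ab}\bigr). \label{eq:pair}
\end{equation}
\end{lemma}
\begin{proof}
If $\rho\ge0$, the left side is nonpositive by \eqref{eq:gebelein}. The right side is nonnegative because $a+b-p\ge\max\{a,b\}\ge\sqrt{ab}$.

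Now let $\rho=-s<0$. The substitution $(a,b,p)\mapsto(1-a,1-b,1-a-b+p)$ preserves $\rho$, the hypotheses, and the left side of \eqref{eq:pair}. If $a+b\ge1$, it increases neither $a+b-p$ nor $\sqrt{ab}$. We may therefore assume $a+b\le1$. Define $o$, $\delta$, and $q$ as in Lemma~\ref{lem:sym}. The condition $p\ge0$ is exactly $s\le o$. By \eqref{eq:beta},
\[
 s-J_s(q,q)=\frac{\gamma(q)}{q(1-q)}=\beta(q)(1+s)(2+s).
\]
Lemma~\ref{lem:sym} and \eqref{eq:crude} now give
\[
 \frac{\Gamma_{-s}(a,b)-p}{\sigma_a\sigma_b}=s-J_s(a,b)\le\beta_\star\bigl[(1+s)(2+s)+\delta^2\bigr].
\]
On the other hand, expressing $a$ and $b$ through their odds gives
\begin{align*}
 \frac{a+b-p+s\sqrt{ab}}{\sigma_a\sigma_b}
 &=2\cosh\delta+o+s+s\sqrt{(1+oe^\delta)(1+oe^{-\delta})}\\
 &\ge2+\delta^2+o+s+s(1+o)=(1+s)(2+o)+\delta^2 .
\end{align*}
Since $o\ge s$, these two bounds imply \eqref{eq:pair}.
\end{proof}

The term $-\rho\sqrt{ab}$ allows a larger loss on negatively correlated pairs. The next lemma shows that this allowance costs nothing after summation.

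\begin{lemma}[Aggregate rounding bound]\label{lem:agg}
For every pseudoexpectation satisfying \eqref{eq:local}, the set \eqref{eq:round} obeys
\[
 \E f(\cC^0)\ge\alpha_\star\sum_{i,j}W_{ij}(a_i+a_j-p_{ij}),\qquad
 \E\bigl(|\cC^0|-k\bigr)^2\le\sum_{i,j}|c_{ij}|.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:pair} to every pair, including $i=j$, and sum with the weights $W_{ij}\ge0$:
\[
 \E f(\cC^0)\ge\alpha_\star\sum_{i,j}W_{ij}(a_i+a_j-p_{ij})+\beta_\star\sum_{i,j}W_{ij}\,\rho_{ij}\sqrt{a_ia_j}.
\]
The last sum is the trace inner product of two positive semidefinite matrices, so it is nonnegative. For the second claim, $\E|\cC^0|=\sum_ia_i=k$. By \eqref{eq:gebelein}, the events $i\in\cC^0$ and $j\in\cC^0$ have covariance at most $|c_{ij}|$.
\end{proof}

We finish the randomized candidate by correcting its size. If $|\cC^0|>k$, let $\cC$ be a uniformly random $k$-element subset of $\cC^0$. Otherwise, let $\cC$ be any $k$-element superset of $\cC^0$.

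\subsection{Convex candidate, budget allocation, and algorithm}
A good fraction of the optimal reduction says little about the retained FP when the latter is much smaller than $Z_r$. The deterministic candidate covers this regime.

\begin{lemma}[Convex candidate]\label{lem:convex}
For each mode $r$ and each $1\le\ell\le N_r$, one can find in deterministic polynomial time a set $\cS$ of $\ell$ rows with $F_r(\cS)\le2\min_{|\cS'|=\ell}F_r(\cS')$. For unit-norm rows, the factor $2$ can be replaced by $1+K_r/\ell$.
\end{lemma}
\begin{proof}
Write $\mathbf W=\mathbf W^{(r)}$. Let $\boldsymbol y$ minimize $\boldsymbol y^\top\mathbf W\boldsymbol y+\sum_iW_{ii}y_i$ over $\boldsymbol y\in[0,1]^{N_r}$ with $\sum_iy_i=\ell$. This is a convex quadratic program, and its objective dominates
\[
 H(\boldsymbol y)=\sum_iW_{ii}y_i+\sum_{i\ne j}W_{ij}y_iy_j .
\]
The function $H$ equals $F_r$ at integral points. It is concave along each direction $\boldsymbol e_i-\boldsymbol e_j$, where its quadratic coefficient is $-2W_{ij}$. While two coordinates $i,j$ are fractional, move along this direction to the feasible endpoint with smaller $H$. At most $N_r$ such pipage steps \cite{ageev} produce a set $\cS$ with
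\[
 F_r(\cS)\le H(\boldsymbol y)\le F_r(\cS')+\sum_{i\in\cS'}W_{ii}\qquad\text{whenever }|\cS'|=\ell .
\]
The last sum is at most $F_r(\cS')$. For unit-norm rows it equals $\ell$, and Cauchy--Schwarz on the eigenvalues of $\mathbf U_r(\cS')^\top\mathbf U_r(\cS')$ gives $F_r(\cS')\ge\ell^2/K_r$.
\end{proof}

Suppose that a set $\cS_{r,\ell}$ of $\ell$ rows has been stored for every $r$ and every $\kappa_r\le\ell\le N_r$. The best feasible combination of the stored sets has FP $A_R(L)$, where
\begin{equation}
 A_r(b)=\min_{\kappa_r\le\ell\le N_r}A_{r-1}(b-\ell)\,F_r(\cS_{r,\ell}),\qquad A_0(0)=1, \label{eq:dp}
\end{equation}
and unreachable states are omitted from the minimum. Algorithm~\ref{alg:mgr} collects the steps.

\begin{algorithm}[t]
\caption{Mode-wise Gaussian Rounding (MGR)}\label{alg:mgr}
\begin{algorithmic}[1]
\Require Factors $\{\mathbf U_r\}$, quotas $\{\kappa_r\}$, budget $L$, accuracy $\eps$, failure probability $\eta$
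\For{each mode $r$ and each $\ell\in\{\kappa_r,\ldots,N_r\}$}
 \State Let $\cS_{r,\ell}$ be the set from Lemma~\ref{lem:convex}, and put $k\gets N_r-\ell$
 \If{$k>0$}
  \State Form $\cP$ for $\mathbf W^{(r)}$ and solve the relaxation of Section~\ref{sec:cond}
  \For{$\lceil\eps^{-1}\ln(R/\eta)\rceil$ independent trials}
   \State Condition, round by \eqref{eq:round}, and correct the size to obtain $\cC$
   \State Replace $\cS_{r,\ell}$ by $\cN_r\setminus\cC$ if this lowers $F_r$
  \EndFor
 \EndIf
\EndFor
\State \Return a design $\cL_{\rm out}$ attaining $A_R(L)$ in \eqref{eq:dp}
\end{algorithmic}
\end{algorithm}

\section{Guarantees and complexity}
We pass from one mode to the tensor problem, account for the running time, and then prove the hardness results.

\subsection{Approximation guarantee}
\begin{lemma}[Single-mode guarantee]\label{lem:modal}
For every doubly nonnegative $\mathbf W$, one trial returns a $k$-element set $\cC$ with $\E f(\cC)\ge(\alpha_\star-2\eps)\OPT_k$. In particular, $f(\cC)\ge(\alpha_\star-3\eps)\OPT_k$ with probability at least $\eps$.
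\end{lemma}
\begin{proof}
Lemmas~\ref{lem:cond} and~\ref{lem:agg} give $\E f(\cC^0)\ge\alpha_\star(1-\eps)\OPT_k$ and $\E\bigl||\cC^0|-k\bigr|\le\eps k$. Adding elements cannot lower $f$. If $|\cC^0|>k$, each covered pair remains covered with probability at least $k/|\cC^0|$. This also shows that $f(\cC^0)\le(|\cC^0|/k)\OPT_k$. Given $\cC^0$, the expected loss is therefore at most
\[
 \Bigl(1-\frac k{|\cC^0|}\Bigr)f(\cC^0)\le\frac{|\cC^0|-k}k\OPT_k .
\]
The size correction thus costs at most $\eps\OPT_k$ on average, which proves the first claim. The second follows because $f(\cC)\le\OPT_k$ always holds.
\end{proof}

\begin{theorem}[Approximation guarantee in both scales]\label{thm:main}
Let $\eps\in(0,1/4]$ and $\eta\in(0,1)$. On every instance of \eqref{eq:problem}, MGR returns a feasible design that, with probability at least $1-\eta$, satisfies
\[
 v(\cL_{\rm out})\ge(\alpha_\star-3\eps)\,v^*.
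\]
On every run it also satisfies $F(\cL_{\rm out})\le2^RF^*$. For unit-norm rows, the factor $2^R$ can be replaced by $\prod_r(1+K_r/\kappa_r)$.
\end{theorem}
\begin{proof}
Let $\cL^*$ be optimal, and put $\ell_r=|\cL_r^*|$ and $v_r=1-F_r(\cL_r^*)/Z_r\in[0,1]$. By \eqref{eq:dp},
\[
 F(\cL_{\rm out})\le\prod_rF_r(\cS_{r,\ell_r}).
\]
The bounds in the FP scale now follow from Lemma~\ref{lem:convex}.

Let $\alpha=\alpha_\star-3\eps\in[0,1]$. By Lemma~\ref{lem:modal} and the number of trials, the inequality $F_r(\cS_{r,\ell_r})\le(1-\alpha v_r)Z_r$ fails with probability at most $\eta/R$ for each $r$. If it holds for all $r$, then $v(\cL_{\rm out})\ge P(\alpha)$, where
\[
 P(u)=1-\prod_r(1-uv_r).
\]
The derivative $P'(u)=\sum_rv_r\prod_{r'\ne r}(1-uv_{r'})$ is nonincreasing on $[0,1]$, and $P(0)=0$. Hence $P(\alpha)\ge\alpha P(1)=\alpha v^*$.
\end{proof}

Since $\alpha_\star>0.9438$, a sufficiently small fixed $\eps$ gives the factor $0.9438$ for any number of modes.

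\subsection{Complexity}
There are at most $N_\Sigma$ pairs $(r,\ell)$. Each requires one convex quadratic program and one semidefinite program of size $N_r^{O(\eps^{-8})}$. The recursion \eqref{eq:dp} takes $O(LN_\Sigma)$ arithmetic operations. For fixed $\eps$, the total time is therefore polynomial in the input length and $\ln(1/\eta)$, even when $R$ and the $K_r$ are part of the input. As is customary, the semidefinite program and the Gaussian sampling are described in exact arithmetic. Since $\OPT_k\ge Z_r/N_r$, finite-precision errors can be absorbed into $\eps$.

The exponent is large, so the randomized part is not a practical substitute for SR-CG. The bounds in the FP scale use only the quadratic programs and \eqref{eq:dp}, and they are deterministic.

\subsection{Hardness of further improvement}
A unique game consists of a regular bipartite multigraph on $\mathcal U\cup\mathcal V$ with a permutation $\pi_e$ of $[n]$ on each edge. A labeling satisfies $e=(u,w)$ if $\pi_e$ maps the label of $w$ to the label of $u$. The value of the game is the largest fraction of edges that one labeling satisfies. In its standard regular form, the Unique Games Conjecture states that for every $\zeta>0$ there is an $n$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$; see \cite{khot} and \cite[Conjecture 2.7]{as}. A problem is \emph{UG-hard} if this statement implies that it is NP-hard. We may take $n$ as large as needed, by forming the product of $[n]$ with a set on which the permutations act trivially.

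\subsubsection{A gap instance with a spectral lower bound}
Means and inner products of functions on finite sets are taken with respect to the uniform measure. For $g:[m]^n\to[0,1]$, let $\operatorname{Inf}_i^{\le d}(g)$ be the sum of the squared Fourier coefficients of degree at most $d$ that involve coordinate $i$. These influences are convex in $g$, and their sum over $i$ is at most $d$.

We use the following case of \cite[Theorem 3.1]{dmr}. Let $\mathbf T_0$ be a symmetric stochastic matrix on $[m]$ whose norm on mean-zero functions is $s<1$. For every $\eps>0$ there are $d$ and $\tau>0$ such that, for all $n$ and all $g:[m]^n\to[0,1]$,
\begin{equation}
 \max_i\operatorname{Inf}_i^{\le d}(g)<\tau\quad\Longrightarrow\quad
 \langle g,\mathbf T_0^{\otimes n}g\rangle\ge\Gamma_{-s}(\E g,\E g)-\eps/2. \label{eq:dmr}
\end{equation}

\begin{lemma}[Long-code gap, after \cite{kkmo,aks,as}]\label{lem:gap}
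Fix a rational $q\in(0,1/2)$ and $\eps>0$, and let $s=q/(1-q)$. Given a symmetric stochastic matrix $\mathbf T\succeq-s\mathbf I$ on a finite set $\cX$, with $q|\cX|$ an integer, it is UG-hard to distinguish the following cases.
\begin{itemize}[leftmargin=3.2em]
\item[\textup{Yes:}] Some $g:\cX\to\{0,1\}$ with $\E g=q$ has $\langle g,\mathbf Tg\rangle\le\eps$.
\item[\textup{No:}] Every $g:\cX\to[0,1]$ with $\E g=q$ has $\langle g,\mathbf Tg\rangle\ge\gamma(q)-\eps$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $m$ be the denominator of $q$, fix $\mathcal A\subset[m]$ of size $qm$, and let $\mathbf J$ denote an all-ones matrix. If $q=1/m$, take $\mathbf T_0=(\mathbf J-\mathbf I)/(m-1)$. Otherwise take $\mathbf T_0=(\mathbf J-s\boldsymbol b\boldsymbol b^\top)/m$ with $\boldsymbol b=(\one_{\mathcal A}-q\one)/\sigma_q$. In both cases $\mathbf T_0$ is symmetric and stochastic, vanishes on $\mathcal A\times\mathcal A$, and has norm $s$ on mean-zero functions.

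Given a unique game, let $\cX=\mathcal V\times[m]^n$. Choose a uniform $u\in\mathcal U$ and two independent uniform edges $e_1=(u,w_1)$ and $e_2=(u,w_2)$. Choose a uniform string $\boldsymbol z^1$, and obtain $\boldsymbol z^2$ from it by one step of $\mathbf T_0^{\otimes n}$. Define $T_{ij}/|\cX|$ as the probability that $i=(w_1,\boldsymbol z^1\circ\pi_{e_1})$ and $j=(w_2,\boldsymbol z^2\circ\pi_{e_2})$. By regularity, $\mathbf T$ is symmetric and stochastic. For any real function $g$ on $\cX$,
\[
 \langle g,\mathbf Tg\rangle=\E_u\langle g_u,\mathbf T_0^{\otimes n}g_u\rangle,\qquad
 g_u(\boldsymbol z):=\E_{e=(u,w)}\,g(w,\boldsymbol z\circ\pi_e).
\]
Since $\mathbf T_0^{\otimes n}\succeq-s\mathbf I$ and $\E_u\|g_u\|^2\le\|g\|^2$, we obtain $\mathbf T\succeq-s\mathbf I$.

Suppose that a labeling $\ell$ satisfies a fraction $1-\zeta$ of the edges. Let $g(w,\boldsymbol z)$ indicate the event $z_{\ell(w)}\in\mathcal A$, so $\E g=q$. If $e_1$ and $e_2$ are both satisfied, the two sampled values of $g$ cannot both be one. Thus $\langle g,\mathbf Tg\rangle\le2\zeta$.

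Now suppose that the value is at most $\zeta$, and let $g:\cX\to[0,1]$ have mean $q$. Call $u$ influential if $\operatorname{Inf}_i^{\le d}(g_u)\ge\tau$ for some $i$, and give $u$ such a label $i$. By convexity, at least a fraction $\tau/2$ of the edges $e=(u,w)$ then have $\operatorname{Inf}^{\le d}_{\pi_e^{-1}(i)}(g(w,\cdot))\ge\tau/2$. Each $w$ has at most $2d/\tau$ coordinates of influence at least $\tau/2$. Label $w$ by a random one of them, if any exists. If a fraction $\eps/2$ of the vertices $u$ were influential, this labeling would satisfy a fraction at least $\eps\tau^2/(8d)$ of the edges on average. That is impossible for small $\zeta$. Hence \eqref{eq:dmr} gives
\[
 \langle g,\mathbf Tg\rangle\ge\E_u\Gamma_{-s}(\E g_u,\E g_u)-\eps\ge\gamma(q)-\eps .
\]
The last step is Jensen's inequality: by \eqref{eq:plackett}, the function $a\mapsto\Gamma_{-s}(a,a)$ has an increasing derivative.
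\end{proof}

\subsubsection{Realization by unit-norm rows}
A doubly nonnegative matrix need not be a matrix of squared inner products. For $q=1/m$ we overcome this in two steps. We approximate $\mathbf I+(m-1)\mathbf T$ by the intersection matrix of a set system, and then replace each set by an orthonormal family of rows.

\begin{lemma}[Frame realization]\label{lem:frame}
Let $m\ge3$ and $\eps\in(0,1)$ be fixed. Let $\mathbf T$ be constructed as in Lemma~\ref{lem:gap} for $q=1/m$, with $n$ a sufficiently large constant. From the game one can construct, in deterministic polynomial time, a matrix $\mathbf U\in\mathbb Q^{N\times K}$ with the following properties. It has full column rank and unit-norm rows, and $1/m\le K/N\le1/m+\eps$. Its rows form groups of equal size indexed by $\cX$. If a row set $\cS$ contains a fraction $g(i)$ of group $i$ for each $i$, then
\begin{equation}
 \Bigl|\frac{F(\cS)}N-\E g-(m-1)\langle g,\mathbf Tg\rangle\Bigr|\le m\eps. \label{eq:real}
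\end{equation}
\end{lemma}
\begin{proof}
\emph{Set system.} Choose $u\in\mathcal U$ and $m$ independent edges $e_l=(u,w_l)$. Choose strings $\boldsymbol z^1,\ldots,\boldsymbol z^m$ whose entries form, independently in each coordinate, a uniform permutation of $[m]$. This gives an $m$-tuple $\bigl((w_l,\boldsymbol z^l\circ\pi_{e_l})\bigr)_{l\le m}$ of elements of $\cX$. Any two of its positions have joint distribution $\mathbf T/|\cX|$. List the tuples for all of the polynomially many equally likely choices. Every element of $\cX$ occurs the same number $D_0$ of times in this list. Given one string, any other is uniform on a set of $(m-1)^n$ strings. Hence the fraction of tuples with a repeated element is at most $\binom m2(m-1)^{-n}\le\eps/2$.

Let $D$ be the least power of four with $D\ge2D_0/\eps$. Create $\lfloor D/D_0\rfloor$ points for every listed tuple without repetitions. The total number $P_0$ of these points satisfies $(1-\eps)D|\cX|\le mP_0\le D|\cX|$. Let $\cY_i$ consist of the points whose tuple contains $i$, together with enough new private points to make $|\cY_i|=D$. There are $D|\cX|-mP_0$ private points, so $\cY=\bigcup_i\cY_i$ satisfies
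\begin{equation}
 \frac1m\le\frac{|\cY|}{D|\cX|}\le\frac1m+\eps. \label{eq:Y}
\end{equation}
For $i\ne j$, put $\Omega_{ij}=|\cY_i\cap\cY_j|/D$. Counting ordered pairs of positions in the list gives $\Omega_{ij}\le(m-1)T_{ij}$. Also $\sum_{i\ne j}\Omega_{ij}=m(m-1)P_0/D\ge(1-\eps)(m-1)|\cX|$. Thus, for every $g:\cX\to[0,1]$,
\begin{equation}
 0\le(m-1)\langle g,\mathbf Tg\rangle-\frac1{|\cX|}\sum_{i\ne j}\Omega_{ij}g(i)g(j)\le(m-1)\eps. \label{eq:Omega}
\end{equation}

\emph{Orthogonal matrices.} Let $Q$ be the least power of two exceeding $D|\cX|/\eps$. Let $\mathbb F$ be the field of order $Q$, and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. For $\theta\in\mathbb F$, define a matrix indexed by $a,b\in\mathbb F^2$:
\[
 \mathbf O_\theta(a,b)=Q^{-2}\sum_{\xi\in\mathbb F^2}\chi\bigl(\theta\xi_1\xi_2+\xi\cdot(a+b)\bigr).
\]
In the character basis this matrix is diagonal, with entries $\chi(\theta\xi_1\xi_2)$. It is therefore symmetric and orthogonal, with $\mathbf O_0=\mathbf I$ and $\mathbf O_\theta\mathbf O_{\theta'}=\mathbf O_{\theta+\theta'}$. For $\theta\ne0$, summing over $\xi_1$ gives
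\[
 \mathbf O_\theta(a,b)=Q^{-1}\chi\bigl((a_1+b_1)(a_2+b_2)/\theta\bigr).
\]
For distinct nonzero $\theta$ and $\theta'$, the entrywise products are consequently
\begin{equation}
 \mathbf O_\theta\odot\mathbf O_\theta=Q^{-2}\mathbf J,\qquad
 \mathbf O_\theta\odot\mathbf O_{\theta'}=Q^{-1}\mathbf O_{\theta''},\quad\text{where }\ \frac1{\theta''}=\frac1\theta+\frac1{\theta'}. \label{eq:had}
\end{equation}

\emph{Rows.} Choose distinct nonzero $\lambda_y\in\mathbb F$ for $y\in\cY$, and distinct $\mu_i\in\mathbb F$ for $i\in\cX$. For each $i$, let $\mathbf H^i$ be a $D\times D$ Hadamard matrix with columns indexed by $\cY_i$. For $d\in[D]$ and $a\in\mathbb F^2$, define the rational vector
\[
 \boldsymbol u_{i,d,a}=D^{-1/2}\sum_{y\in\cY_i}H^i_{d,y}\;\boldsymbol e_y\otimes\mathbf O_{\lambda_y\mu_i}\boldsymbol e_a .
\]
For fixed $i$, these $DQ^2$ vectors form an orthonormal basis of $\mathbb R^{\cY_i}\otimes\mathbb R^{\mathbb F^2}$. They constitute group $i$. The sets $\cY_i$ cover $\cY$, so the $N=DQ^2|\cX|$ rows span the whole space, of dimension $K=Q^2|\cY|$. The bound on $K/N$ is \eqref{eq:Y}.

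Pairs of rows within a common group contribute exactly $|\cS|=N\E g$ to $F(\cS)$. For $i\ne j$,
\[
 \langle\boldsymbol u_{i,d,a},\boldsymbol u_{j,d',b}\rangle
 =\frac1D\sum_{y\in\cY_i\cap\cY_j}H^i_{d,y}H^j_{d',y}\,\mathbf O_{\lambda_y(\mu_i+\mu_j)}(a,b),
\]
and the indices $\lambda_y(\mu_i+\mu_j)$ are distinct and nonzero. Fix $i,j,d,d'$. By \eqref{eq:had}, the $Q^2\times Q^2$ matrix of squared inner products equals $\Omega_{ij}\mathbf J/(DQ^2)$ plus a matrix of spectral norm at most $1/Q$. The entries of the latter sum to at most $Q$ in absolute value over any rectangle. Summing over $i\ne j$ and over $d,d'$ yields
\[
 \Bigl|F(\cS)-N\E g-DQ^2\sum_{i\ne j}\Omega_{ij}g(i)g(j)\Bigr|\le|\cX|^2D^2Q\le\eps N .
\]
Together with \eqref{eq:Omega}, this proves \eqref{eq:real}.
\end{proof}

\subsubsection{Approximation thresholds}
\begin{theorem}[Hardness in both scales]\label{thm:hard}
For every fixed $R\ge1$ and $\eps_0>0$, each of the following tasks is UG-hard:
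\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item finding a feasible design with $v(\cL)\ge(1-\beta(1/3)+\eps_0)\,v^*$;
\item finding a feasible design with $F(\cL)\le(2^R-\eps_0)F^*$;
\item given a doubly nonnegative $\mathbf W$ and $k$, finding a $k$-element set with $f(\cC)\ge(\alpha_\star+\eps_0)\OPT_k$.
\end{enumerate}
Parts \textup{(a)} and \textup{(b)} hold even for unit-norm rows and $\kappa_r=K_r$.
\end{theorem}
\begin{proof}
In each part we first fix $q$ and then take $\eps$ sufficiently small.

(a) Apply Lemma~\ref{lem:frame} with $m=3$, and set $\kappa_1=K$ and $L=2N/3\ge K$. If a feasible design removes a fraction $g(i)$ of group $i$, then $\E g=1/3$. Applying \eqref{eq:real} to the functions $1$ and $1-g$ gives
\[
 Z_1/N=3+O(\eps),\qquad F(\cL)/N=\tfrac43+2\langle g,\mathbf Tg\rangle+O(\eps).
\]
Hence $v(\cL)=\frac59-\frac23\langle g,\mathbf Tg\rangle+O(\eps)$. By Lemma~\ref{lem:gap}, it is UG-hard to distinguish $v^*\ge\frac59-O(\eps)$ from $v^*\le\frac59-\frac23\gamma(1/3)+O(\eps)$. The ratio tends to $1-\frac65\gamma(1/3)=1-\beta(1/3)$. For $R>1$, add modes with $\mathbf U_r=(1)$ and increase $L$ by $R-1$.

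(b) Use the matrix of Lemma~\ref{lem:frame} in all $R$ modes, with $\kappa_r=K$ and $L=RK$. Every mode must then retain exactly $K$ rows. In the Yes case, retain the $N/m$ rows indicated by $g$ and any $K-N/m\le\eps N$ further rows. By \eqref{eq:real}, the modal FP is at most $N(1/m+O(m\eps))$. In the No case, every set of $K$ rows contains a set of $N/m$ rows. Its FP is therefore at least $N(1/m+(m-1)\gamma(1/m)-O(m\eps))$. As $\eps\to0$, the gap in $F^*$ tends to
\[
 \bigl[1+m(m-1)\gamma(1/m)\bigr]^R.
\]
For $x=\Phi^{-1}(q)$, identity \eqref{eq:plackett} gives $0\le q^2-\gamma(q)\le s\varphi(x)^2/\sqrt{1-s^2}$. The Gaussian tail estimate $\varphi(x)=O(q\sqrt{\ln(1/q)})$ then shows that $\gamma(q)/q^2\to1$ as $q\to0$. The gap thus exceeds $2^R-\eps_0$ for large $m$.

(c) By continuity, choose a rational $q<1/2$ with $\beta(q)>\beta_\star-\eps_0/2$. For $\mathbf T$ as in Lemma~\ref{lem:gap}, the matrix $\mathbf W=\mathbf T+s\mathbf I$ is doubly nonnegative. If $|\cC|=k=q|\cX|$, then
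\[
 \frac{f(\cC)}{|\cX|}=2(1+s)q-\langle\one_\cC,\mathbf W\one_\cC\rangle=h(q)-\langle\one_\cC,\mathbf T\one_\cC\rangle .
\]
The optimum is at least $h(q)-\eps$ in the Yes case and at most $h(q)-\gamma(q)+\eps$ in the No case. The ratio tends to $1-\beta(q)$.
\end{proof}

\section{Evaluation of the constants}\label{sec:num}
Theorems~\ref{thm:main} and~\ref{thm:hard} are stated with exact constants. We now bound their decimal values. A shape argument replaces a search over $q$, so only the point values in Table~\ref{tab:values} are needed.

For $0<q<1/2$, put $w=1-2q$ and $x=\Phi^{-1}(1-q)=\sqrt2\operatorname{erf}^{-1}(w)$. Then $x':=dx/dw=1/(2\varphi(x))$. Differentiation using \eqref{eq:plackett} gives
\begin{equation}
 \gamma'(q)=2\Phi\Bigl(-\frac x{\sqrt w}\Bigr)-\frac{2\varphi(x)\varphi(x/\sqrt w)}{\sqrt w\,(1+w)},\qquad
 \gamma''(q)=-\frac{2\varphi(x/\sqrt w)}{\sqrt w}\,\Xi(w), \label{eq:der}
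\end{equation}
where
\[
 \Xi(w)=2\Bigl(\frac xw-x'\Bigr)+\frac{\varphi(x)}{1+w}\Bigl[\frac1w+\frac2{1+w}-\frac{x^2}{w^2}\Bigr].
\]
The values of $\gamma$ in the table are numerical evaluations of the smooth integral
\[
 \gamma(q)=q^2-\frac1{2\pi}\int_0^{q/(1-q)}\frac{e^{-x^2/(1-z)}}{\sqrt{1-z^2}}\,dz .
\]

\begin{table}[ht]
\centering
\caption{Point values used in Lemma~\ref{lem:num}. Parentheses denote enclosing intervals.}\label{tab:values}
\begin{tabular}{ccccc}
\toprule
$q$ & $x$ (rounded) & $\gamma(q)$ & $\gamma'(q)$ & $\Xi(1-2q)$\\
\midrule
$1/5$ & $0.841621$ & $(0.0221,\,0.0222)$ & -- & $(-0.7,\,-0.5)$\\
$8/25$ & $0.467699$ & $(0.04440,\,0.04441)$ & $(0.1776,\,0.1777)$ & $(0.4,\,0.5)$\\
$1/3$ & $0.430727$ & $(0.04672,\,0.04674)$ & -- & --\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[Decimal bounds]\label{lem:num}
We have $0.9438<\alpha_\star<0.94384$ and $1-\beta(1/3)<0.94394$.
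\end{lemma}
\begin{proof}
The table gives $\beta(8/25)>0.05616$ and $\beta(1/3)>0.05606$. It remains to prove $\beta_\star<0.0562$.

The inverse error function has an odd power series with positive coefficients. Hence $x/w$ is increasing in $w$, while $x/w-x'$ is negative and decreasing. The square bracket in $\Xi$ is decreasing, and so is its positive prefactor. Thus $\Xi$ is decreasing while the bracket is nonnegative, and $\Xi$ is negative afterwards. In particular, it changes sign at most once. By the table and \eqref{eq:der}, there is a point $q_1\in(1/5,8/25)$ such that $\gamma$ is convex on $[0,q_1]$ and concave on $[q_1,1/2]$, where $\gamma(0)=0$.

For $q\le1/5$, convexity gives $\gamma(q)\le5\gamma(1/5)q<0.111q$. Since $h(q)\ge2q$, this yields $\beta(q)<0.0555$.

Let $\mathcal T$ be the tangent line to $\gamma$ at $\hat q=8/25$. Concavity gives $\gamma\le\mathcal T$ on $[q_1,1/2]$. Moreover $\mathcal T(1/5)>0.023>\gamma(1/5)$, so convexity extends this bound to $[1/5,q_1]$. The function $h$ is convex, with $0.0562\,h(\hat q)>0.04443$ and $0.0562\,h'(\hat q)\in(0.17773,0.17774)$. For $q\in[1/5,1/2]$, its tangent at $\hat q$ therefore gives
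\[
 0.0562\,h(q)-\mathcal T(q)>2\cdot10^{-5}-0.12\cdot1.4\cdot10^{-4}>0 .
\]
This bound is uniform in $q$, so $\beta_\star<0.0562$.
\end{proof}

\section{Conclusion}
Positive semidefiniteness of the squared inner products makes FP tensor sampling easier to approximate than general vertex coverage. MGR raises the guaranteed fraction of the optimal FP reduction from $1-1/e$ to $0.9438$ for any number of modes, and the fraction $0.94394$ is UG-hard. The same output has FP within a factor $2^R$ of the minimum, which is the exact threshold under the Unique Games Conjecture.

Two questions remain. First, $\alpha_\star\approx0.94383$ is the exact threshold for doubly nonnegative weights, but our realization by vectors requires $q=1/m$ and gives hardness only at $1-\beta(1/3)\approx0.94392$. We do not know where between these two numbers the threshold for the FP reduction lies. Second, the high-degree relaxation is needed only to control the cardinality of the rounded set. A cheaper way to do this could make the guarantee usable at the problem sizes that SR-CG handles.

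\begin{thebibliography}{99}
\small
\bibitem{ortiz} G.~Ortiz-Jim\'enez, M.~Coutino, S.~P. Chepuri, and G.~Leus, ``Sparse sampling for inverse problems with tensors,'' \emph{IEEE Trans. Signal Process.}, vol.~67, 2019.
\bibitem{benedetto} J.~J. Benedetto and M.~Fickus, ``Finite normalized tight frames,'' \emph{Adv. Comput. Math.}, vol.~18, 2003.
\bibitem{ranieri} J.~Ranieri, A.~Chebira, and M.~Vetterli, ``Near-optimal sensor placement for linear inverse problems,'' \emph{IEEE Trans. Signal Process.}, vol.~62, 2014.
\bibitem{srcg} H.~Li, J.~Xu, and Z.~Xie, ``Spectral-residual continuous greedy for tensor sampling,'' arXiv:2609.14346, 2026.
\bibitem{rt} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\bibitem{manurangsi} P.~Manurangsi, ``A note on Max $k$-Vertex Cover: Faster FPT-AS, smaller approximate kernel and improved approximation,'' in \emph{Proc. SOSA}, 2019; arXiv:1810.03792.
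\bibitem{as} P.~Austrin and A.~Stankovi\'c, ``Global cardinality constraints make approximating some Max-2-CSPs harder,'' in \emph{Proc. APPROX}, 2019; arXiv:1907.04165.
\bibitem{ffw} H.~Li, D.~Liang, Z.~Zhou, and Z.~Xie, ``Fast sampling for linear inverse problems of vectors and tensors using multilinear extensions,'' arXiv:2312.01574, 2023.
\bibitem{ccpv} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak, ``Maximizing a monotone submodular function subject to a matroid constraint,'' \emph{SIAM J. Comput.}, vol.~40, 2011.
\bibitem{ageev} A.~A. Ageev and M.~I. Sviridenko, ``Pipage rounding: A new method of constructing algorithms with proven performance guarantee,'' \emph{J. Comb. Optim.}, vol.~8, 2004.
\bibitem{brs} B.~Barak, P.~Raghavendra, and D.~Steurer, ``Rounding semidefinite programming hierarchies via global correlation,'' in \emph{Proc. FOCS}, 2011.
\bibitem{nesterov} Yu.~Nesterov, ``Semidefinite relaxation and nonconvex quadratic optimization,'' \emph{Optim. Methods Softw.}, vol.~9, 1998.
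\bibitem{skutella} M.~Skutella, ``Convex quadratic and semidefinite programming relaxations in scheduling,'' \emph{J. ACM}, vol.~48, 2001.
\bibitem{pg} D.~Paccagnan and M.~Gairing, ``In congestion games, taxes achieve optimal approximation,'' in \emph{Proc. EC}, 2021.
\bibitem{kkmo} S.~Khot, G.~Kindler, E.~Mossel, and R.~O'Donnell, ``Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?'' \emph{SIAM J. Comput.}, vol.~37, 2007.
\bibitem{aks} P.~Austrin, S.~Khot, and M.~Safra, ``Inapproximability of vertex cover and independent set in bounded degree graphs,'' \emph{Theory Comput.}, vol.~7, 2011.
\bibitem{moo} E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz, ``Noise stability of functions with low influences: Invariance and optimality,'' \emph{Ann. of Math.}, vol.~171, 2010.
\bibitem{dmr} I.~Dinur, E.~Mossel, and O.~Regev, ``Conditional hardness for approximate coloring,'' \emph{SIAM J. Comput.}, vol.~39, 2009; arXiv:cs/0504062.
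\bibitem{ccks} A.~R. Calderbank, P.~J. Cameron, W.~M. Kantor, and J.~J. Seidel, ``$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets,'' \emph{Proc. London Math. Soc.}, vol.~75, 1997.
\bibitem{ugt} OpenAI, ``The Unique Games Theorem,'' preprint, September 2026, \url{github.com/openai/math}.
\bibitem{khot} S.~Khot, ``On the power of unique 2-prover 1-round games,'' in \emph{Proc. STOC}, 2002.
\end{thebibliography}
\end{document}
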